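# A Short Proof of Coverage for the c-value

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst who replaces a standard estimate by a more elaborate one would like evidence that the change lowers the loss on the data at hand. The c-value of Trippe, Deshpande and Broderick supplies such evidence, provided that a certain lower confidence bound on the difference in loss has the stated coverage. For affine estimates of an $N$-dimensional Gaussian mean, their central coverage theorem limits the shortfall to about $26.6\,\kappa^2/\sqrt N$, where $\kappa$ is a condition number. Its proof applies the Berry–Esseen theorem to two decompositions into non-central $\chi^2$ variables.

We give a short, self-contained proof that needs neither the decompositions nor the Berry–Esseen theorem. One Gaussian integration by parts handles the first normal approximation, and Chebyshev's inequality replaces the second. The shortfall improves to $4\kappa/\sqrt N$.

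*Keywords:* Loss Estimation, Normal Means, Quadratic Forms, Stein's Method, Shrinkage

## 1 Introduction

Two reasonable estimators seldom agree on a given dataset, and their risks do not reveal which answer is closer to the truth. Trippe, Deshpande and Broderick (2021), henceforth TDB, address this problem with the c-value. They bound the realized difference in loss from below and report the confidence level at which the bound ceases to be positive.

Their theory has two layers. Theorems 2.2 and 2.3 of TDB, which they call their main results, say that a bound with correct coverage yields a reliable c-value. These follow in a few lines from the definitions. We recover both in Equation (1), but there is nothing substantial in them to simplify. The work lies in establishing coverage. For the bound used in all three of TDB's case studies, this is the content of their Theorem 4.1, and that is the theorem we reprove.

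We ask two things of the new proof:

1. It should retain the full statement, including the constant and the uniformity in the unknown parameter.
2. It should not rest on a quoted central limit theorem.

The argument has three steps.

**Discarding the inner confidence bound.** TDB's bound contains an upper confidence limit for an unknown variance. We use only the fact that this limit is at least as large as an unbiased estimate of the variance.

**Approximating one quadratic form.** The unobservable part of the difference in loss is a quadratic polynomial in the noise. Integration by parts compares it with a normal variable, whatever its eigenvalues and its linear term.

**Spending the spare error probability.** TDB reserve half of the error probability for the inner confidence limit. We spend that half on tolerating a slightly low variance estimate. A relative deficit of $\eta$ then costs only $O(\eta^2)$, which is small enough for Chebyshev's inequality to finish the proof.

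### 1.1 Organization of the article and contributions

Section 2 reviews the c-value and identifies the ideas that we borrow. Section 3 states the main theorem and checks that it implies TDB's. Section 4 treats non-symmetric estimates and empirical Bayes shrinkage, and Section 5 discusses limitations. Appendix S1 contains the entire proof of the main theorem, and Appendix S2 proves the two extensions.

## 2 Reviewing the c-value

Let $\hat\theta(y)$ be a default estimate of a parameter $\theta$, and let $\theta^*(y)$ be an alternative. For a loss $L$, the *win* is
$$W(\theta,y):=L(\theta,\hat\theta(y))-L(\theta,\theta^*(y)).$$
Given candidate lower bounds $b(y,\alpha)$ on the win, the c-value is
$$c(y):=\inf\{\alpha\in[0,1]: b(y,\alpha)\le 0\}.$$
The two-stage estimate $\theta^\dagger(y,\alpha)$ equals $\theta^*(y)$ when $c(y)>\alpha$ and $\hat\theta(y)$ otherwise.

Because $c(y)>\alpha$ forces $b(y,\alpha)>0$,
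$$\{L(\theta,\theta^\dagger)>L(\theta,\hat\theta)\}\ \subseteq\ \{W\le 0\text{ and }c(y)>\alpha\}\ \subseteq\ \{W<b(y,\alpha)\}.\tag{1}$$
If the last event has probability at most $1-\alpha$, so do the first two. These conclusions are Theorems 2.3 and 2.2 of TDB, and the reasoning is theirs. From here on we bound the probability of the last event.

### 2.1 Related work

**The original proof.** The only earlier proof of the coverage theorem that we know is in Appendix S5.4 of TDB. It writes two quadratic forms as sums of independent scaled non-central $\chi^2$ variables, computes their third moments, and applies the theorem of Berry (1941) to each sum.

Two steps of that argument would need repair. First, Berry's theorem requires *absolute* third central moments, whereas the moments computed there are signed. For a non-central $\chi^2_1$ variable, the ratio of the absolute third central moment to the variance is at least the standard deviation, so it is unbounded in the non-centrality. Second, the eigenvalues are taken to be nonnegative, which symmetry does not ensure. Neither issue arises below, and our results confirm the theorem as stated.

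**Stein's method.** Our normal approximation, Lemma S1.1, is an instance of a known technique. The differential equation and the bound on its solution go back to Stein (1972, 1986); see Chen, Goldstein and Shao (2011, Lemma 2.3). Chatterjee (2009) and Nourdin and Peccati (2009) combine that equation with integration by parts for general functions of Gaussian variables. Their results yield the lemma with larger constants. We prove it in full, since the quadratic case needs only calculus.

**Loss estimation and studentization.** TDB's bound is centered at a difference of the unbiased risk estimates of Stein (1981). Our variance estimate is the affine case of the one in Bellec and Zhang (2021), who also consider differences between two estimators. Bellec and Zhang (2023) develop related normal approximations for nonlinear estimates. Conditioning on an estimated variance being nearly correct is a standard device, but sharp two-sided rates for studentized statistics usually call for more delicate tools (Leung, Shao and Zhang, 2023). Comparing probabilities through the Hellinger distance, as in Lemma S1.2, is also standard. Our contribution is to see that the factor of two in TDB's construction lets these elementary steps reach the full rate.

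## 3 Coverage for affine estimates with correlated noise

We first recall the bound and then state its guarantee. Throughout, $\Phi$ and $\varphi$ denote the standard normal distribution function and density. We write $\|\cdot\|_{\mathrm{OP}}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\kappa(\cdot)$ for the ratio of the largest to the smallest singular value.

### 3.1 Notation and estimates

Let $y=\theta+\epsilon\in\mathbb R^N$, where $\epsilon\sim\mathcal N(0,\Sigma)$ and $\Sigma$ is positive definite. The loss is squared error, and the two estimators are
$$\hat\theta(y)=Ay+k,\qquad \theta^*(y)=Cy+\ell .$$
We assume that they are not the same function, since otherwise the win and the bound below are both zero. Fix $\alpha\in(0,1)$ and put
$$G(y):=\hat\theta(y)-\theta^*(y),\qquad M:=\Sigma^{1/2}(A-C)\Sigma^{1/2},\qquad z:=\Phi^{-1}\!\left(\tfrac{1-\alpha}{2}\right)<0 .$$
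With $\|v\|_\Sigma^2:=v^\top\Sigma v$, TDB's Approximate Bound 4.1 reads as follows.

**Approximate Bound 3.1** (TDB). *Define*
$$\psi(\delta):=\delta+\|M\|_F^2+z\sqrt{2\|MM^\top\|_F^2+4\|M\|_{\mathrm{OP}}^2\,\delta},\qquad U:=\inf\{\delta>0:\|G(y)\|_\Sigma^2\le\psi(\delta)\},$$
*and*
$$b(y,\alpha):=\|\hat\theta(y)-y\|^2-\|\theta^*(y)-y\|^2+2\operatorname{tr}M+2z\sqrt{U+\tfrac12\|M+M^\top\|_F^2}.\tag{2}$$

### 3.2 The coverage guarantee

Our main result controls the coverage through a single ratio.

**Theorem 3.1.** *Suppose that $A-C$ is symmetric. For every $\theta$ and every $\alpha\in(0,1)$, Approximate Bound 3.1 satisfies*
$$\mathbb P_\theta[W(\theta,y)\ge b(y,\alpha)]\ \ge\ \alpha-\frac{11}{2}\,\frac{\|M\|_{\mathrm{OP}}}{\sqrt{\|G(\theta)\|_\Sigma^2+2\|M\|_F^2}}.\tag{3}$$
*In particular, when $M\neq0$,*
$$\mathbb P_\theta[W(\theta,y)\ge b(y,\alpha)]\ \ge\ \alpha-4\,\frac{\|M\|_{\mathrm{OP}}}{\|M\|_F}\ \ge\ \alpha-\frac{4\,\kappa(M)}{\sqrt N}.\tag{4}$$

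Together with Equation (1), the theorem shows that a c-value above $\alpha$ accompanies a non-positive win with probability at most $1-\alpha+4\kappa(M)/\sqrt N$.

*Remark 3.2 (Recovering the original statement).* Theorem 4.1 of TDB assumes that $A$ and $C$ are symmetric. Its error term is $10\sqrt2\,C_1\kappa(M)^2/\sqrt N$, where $C_1\le1.88$ is the constant in Berry's theorem. Applying Berry's theorem to a single random sign shows that every valid choice has $C_1\ge\Phi(1)-\frac12>0.34$. Hence $10\sqrt2\,C_1>4$. Since $\kappa(M)\ge1$, Equation (4) implies TDB's theorem even with the best possible $C_1$.

*Remark 3.3 (Singular comparisons).* If $M$ is a nonzero multiple of an orthogonal projection of rank $d<N$, its condition number is infinite. The first inequality in Equation (4) still gives an error of $4/\sqrt d$.

*Remark 3.4 (A simpler bound).* The proof begins by replacing the quantity under the square root in Equation (2) with
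$$V:=\|G(y)\|_\Sigma^2+\|M\|_F^2,$$
which is no larger. Theorem 3.1 therefore also holds for the bound computed from $V$. That bound dispenses with $U$ and gives c-values at least as large.

## 4 Extending the argument

Two further results of TDB also have brief proofs. Neither is needed for Theorem 3.1.

### 4.1 Non-symmetric estimates

TDB's supplement states a version of their theorem without symmetry. In this setting we follow their union bound and apply Lemma S1.1 to each of its two events. Let $r(B):=\|B\|_{\mathrm{OP}}/\|B\|_F$, with $r(0):=0$.

**Proposition 4.1.** *For arbitrary $A$ and $C$, every $\theta$ and every $\alpha\in(0,1)$, Approximate Bound 3.1 satisfies*
$$\mathbb P_\theta[W(\theta,y)\ge b(y,\alpha)]\ \ge\ \alpha-\frac{3}{\sqrt8}\left[r(M+M^\top)+r(M^\top M)\right].$$

We have $r(B)\le\kappa(B)/\sqrt N$ and $\kappa(M^\top M)=\kappa(M)^2$. The error is thus at most TDB's $5\sqrt2\,C_1[\kappa(M+M^\top)+\kappa(M)^2]/\sqrt N$, even with $C_1$ replaced by $0.15$.

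### 4.2 Empirical Bayes shrinkage

Now take $\Sigma=I_N$, and let $P$ be an orthogonal projection of rank $d\ge1$. We compare $\hat\theta(y)=y$ with $\theta^*(y)=y-w(y)Py$, where the weight $w(y)\ge0$ may depend on the data. Let $q(\lambda)$ be the $\frac{1-\alpha}2$ quantile of the non-central $\chi^2_d(\lambda)$ distribution. TDB's bound for this problem is
$$b_P(y,\alpha):=2w(y)\inf_{0\le\lambda\le U_P}\left\{q\!\left(\tfrac\lambda4\right)-\tfrac\lambda4\right\}-w(y)^2\|Py\|^2,\qquad U_P:=\inf\{\delta>0:\|Py\|^2\le q(\delta)\}.$$

**Proposition 4.2.** *For every measurable $w\ge0$, every $\theta$ and every $\alpha\in(0,1)$,*
$$\mathbb P_\theta[W(\theta,y)\ge b_P(y,\alpha)]\ge\alpha.$$

A constant weight gives the coverage behind TDB's Theorem 3.1. The choice $P=I_N$ and $w(y)=(N-2)/\|y\|^2$ gives the James–Stein estimate. For it, their Theorem 5.1 obtains coverage as $N\to\infty$ with $\|\theta\|^2/N$ bounded, whereas Proposition 4.2 applies to every $N\ge3$ and every $\theta$. TDB already note that the weight factors out of $W-b_P$. We add only that it therefore cannot affect the sign, so their argument for a fixed weight applies unchanged.

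## 5 Discussion

The coverage of the c-value for symmetric affine comparisons follows from one normal approximation and one variance calculation. The proof also shows that the inner confidence limit is unnecessary for this guarantee.

The error term can still exceed $1-\alpha$ in problems of moderate size, and we have not determined whether it can be removed. We also have not treated TDB's asymptotic result for logistic regression, where the noise is only approximately Gaussian.

## Appendix

### S1 Proof of Theorem 3.1

We use two elementary facts about $Z\sim\mathcal N(0,I_N)$. First, for a symmetric matrix $B$ and a vector $v$,
$$\mathbb E[Z^\top BZ+v^\top Z]=\operatorname{tr}B,\qquad \operatorname{Var}[Z^\top BZ+v^\top Z]=2\|B\|_F^2+\|v\|^2.\tag{S1}$$
Second, integration by parts gives $\mathbb E[Z^\top h(Z)]=\mathbb E[\operatorname{div}h(Z)]$ for locally Lipschitz $h:\mathbb R^N\to\mathbb R^N$ whose derivatives grow at most polynomially. The two supporting lemmas follow the proof.

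*Proof.* Put $Z:=\Sigma^{-1/2}\epsilon$ and $g:=\Sigma^{1/2}G(\theta)$, so that $\Sigma^{1/2}G(y)=g+MZ$. Substituting $\theta=y-\epsilon$ into the two losses gives
$$W=\|\hat\theta-y\|^2-\|\theta^*-y\|^2+2\epsilon^\top G(y).$$
Hence, with $X:=Z^\top MZ+g^\top Z-\operatorname{tr}M$,
$$W<b\iff X<z\sqrt{U+\tfrac12\|M+M^\top\|_F^2}.\tag{S2}$$

Since $z<0$, we have $\psi(\delta)\le\delta+\|M\|_F^2$, and so $U\ge\|g+MZ\|^2-\|M\|_F^2$. As $M$ is symmetric, $W<b$ implies
$$X<z\sqrt V,\qquad\text{where } V=\|g+MZ\|^2+\|M\|_F^2 .$$

Let $\sigma^2:=\|g\|^2+2\|M\|_F^2$, which is positive because the estimators differ, and let $\rho:=\|M\|_{\mathrm{OP}}/\sigma$. By Equation (S1),
$$\operatorname{Var}X=\mathbb EV=\sigma^2,\qquad \operatorname{Var}V=2\|M^2\|_F^2+4\|Mg\|^2\le4\rho^2\sigma^4 .$$
If $\rho\ge\frac14$, Equation (3) is trivial. If $\rho=0$, it holds because $X\sim\mathcal N(0,\sigma^2)$ and $V=\sigma^2$. Otherwise set $a:=1-\sqrt\rho\in(\frac12,1)$, so that $(1-a^2)^2=\rho(1+a)^2\ge2\rho$. Then
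$$\begin{aligned}
\mathbb P_\theta[W<b]&\le\mathbb P[X<az\sigma]+\mathbb P[V<a^2\sigma^2]\\
&\le\Phi(az)+\tfrac32\rho+\frac{4\rho^2}{(1-a^2)^2}&&\text{(Lemma S1.1 and Chebyshev)}\\
&\le2\Phi(z)+2\rho+\tfrac32\rho+2\rho&&\text{(Lemma S1.2)}\\
&=1-\alpha+\tfrac{11}2\rho .
\end{aligned}$$
This is Equation (3). Equation (4) follows because $11/(2\sqrt2)<4$ and $\|M\|_F$ is at least $\sqrt N$ times the smallest singular value of $M$. $\square$

**Supporting lemmas.**

**Lemma S1.1.** *Let $B$ be symmetric, and suppose that $X=Z^\top BZ+v^\top Z-\operatorname{tr}B$ has variance $\sigma^2>0$. Then for every $t\in\mathbb R$,*
$$\bigl|\mathbb P[X\le t\sigma]-\Phi(t)\bigr|\le\frac{3\|B\|_{\mathrm{OP}}}{2\sigma}.$$

*Proof.* Rescale so that $\sigma=1$. The function
$$R(x):=\frac{\Phi(x)}{\varphi(x)}=\int_0^\infty e^{ux-u^2/2}\,du$$
is increasing and convex, and it satisfies $R'(x)=1+xR(x)$. Define $f(x):=\Phi(-t)R(x)$ for $x\le t$ and $f(x):=\Phi(t)R(-x)$ for $x\ge t$. Then $f$ is continuous, and
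$$f'(x)-xf(x)=\mathbf 1[x\le t]-\Phi(t)\qquad(x\ne t).\tag{S3}$$
The derivative $f'$ is positive and increasing to the left of $t$, and negative and increasing to the right. By Equation (S3) it drops by exactly $1$ at $t$. Its values therefore lie in $[f'(t+),f'(t-)]$, an interval of length $1$. Since $X$ is a nonconstant polynomial in $Z$, we have $X\neq t$ almost surely, and so $\operatorname{Var}f'(X)\le\frac14$.

Integration by parts with $h(Z)=(BZ+v)f(X)$ gives
$$\mathbb E[Xf(X)]=\mathbb E[Tf'(X)],\qquad T:=(BZ+v)^\top(2BZ+v)=2Z^\top B^2Z+3v^\top BZ+\|v\|^2 .$$
By Equation (S1),
$$\mathbb ET=2\|B\|_F^2+\|v\|^2=1,\qquad \operatorname{Var}T=8\|B^2\|_F^2+9\|Bv\|^2\le9\|B\|_{\mathrm{OP}}^2 .$$
Evaluating Equation (S3) at $X$, taking expectations and applying Cauchy–Schwarz, we obtain
$$\bigl|\mathbb P[X\le t]-\Phi(t)\bigr|=\bigl|\mathbb E[(1-T)f'(X)]\bigr|=\bigl|\operatorname{Cov}(T,f'(X))\bigr|\le\tfrac32\|B\|_{\mathrm{OP}}.\qquad\square$$

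**Lemma S1.2.** *For $z\le0$ and $0<a\le1$, we have $\Phi(az)\le2\Phi(z)+2(1-a)^2$.*

*Proof.* Let $p(x):=a\varphi(ax)$, and integrate the inequality $p\le2\varphi+2(\sqrt p-\sqrt\varphi)^2$ over $(-\infty,z]$. Both densities are even, so
$$\Phi(az)-2\Phi(z)\le\int_{\mathbb R}(\sqrt p-\sqrt\varphi)^2=2-2\sqrt{\frac{2a}{1+a^2}}\le2-\frac{4a}{1+a^2}=\frac{2(1-a)^2}{1+a^2}.$$
The second inequality uses $\sqrt u\ge u$ on $[0,1]$. $\square$

### S2 Proofs for Section 4

**Proof of Proposition 4.1.** Equation (S2) does not require symmetry. Put $\gamma:=\|g\|^2$. Equation (S1) with $B=(M+M^\top)/2$ gives $\operatorname{Var}X=\gamma+\frac12\|M+M^\top\|_F^2$. Thus $W<b$ requires either (A) $X<z\sqrt{\operatorname{Var}X}$ or (B) $U<\gamma$.

Event (A) is empty if $\operatorname{Var}X=0$. Otherwise Lemma S1.1 bounds its probability by $\Phi(z)+3r(M+M^\top)/\sqrt8$.

Event (B) is empty if $M=0$. Otherwise choose $s\in[0,1]$ to maximize $\psi(s^2\gamma)$. By the definition of $U$, event (B) implies $\|g+MZ\|^2\le\psi(s^2\gamma)$. By Lemma S2.1, its probability is then at most $\mathbb P[Q\le\psi(s^2\gamma)]$, where $Q:=\|sg+MZ\|^2$. Equation (S1) gives
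$$\mathbb EQ=s^2\gamma+\|M\|_F^2,\qquad 2\|M^\top M\|_F^2\le\operatorname{Var}Q\le2\|MM^\top\|_F^2+4\|M\|_{\mathrm{OP}}^2s^2\gamma .$$
Since $z<0$, it follows that $\psi(s^2\gamma)\le\mathbb EQ+z\sqrt{\operatorname{Var}Q}$. Lemma S1.1 with $B=M^\top M$ now bounds the probability of (B) by $\Phi(z)+3r(M^\top M)/\sqrt8$. Adding the two bounds completes the proof. $\square$

**Proof of Proposition 4.2.** Put $\lambda_0:=\|P\theta\|^2$ and $Q:=\|P\epsilon+\frac12P\theta\|^2\sim\chi_d^2(\lambda_0/4)$. Completing the square gives
$$W=2w(y)\left(Q-\tfrac{\lambda_0}4\right)-w(y)^2\|Py\|^2 .$$
If $U_P\ge\lambda_0$, then $W<b_P$ forces $Q<q(\lambda_0/4)$, whatever the value of $w(y)\geq 0$. If $U_P<\lambda_0$, then $\|Py\|^2\le q(\lambda_0)$, because $q$ is nondecreasing by Lemma S2.1. As $\|Py\|^2\sim\chi_d^2(\lambda_0)$, each of these two quantile events has probability $\frac{1-\alpha}2$. $\square$

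**Supporting lemma.** The following is an elementary case of the inequality of Anderson (1955).

**Lemma S2.1.** *For any matrix $M$, vector $g$, $s\in[0,1]$ and $t\in\mathbb R$,*
$$\mathbb P[\|g+MZ\|^2\le t]\le\mathbb P[\|sg+MZ\|^2\le t].$$

*Proof.* Choose orthonormal coordinates in which $MM^\top$ is diagonal, so that the coordinates of $sg+MZ$ are independent. The mass that a normal law of fixed variance assigns to an interval centered at zero does not increase as the mean moves away from zero. Each squared coordinate is therefore stochastically nondecreasing in $s\ge0$, and by independence so is their sum. $\square$
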